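# Two-stage penalized splines for Euler equations: a corrected rate with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Hong and Li (2020) state that their penalized two-stage B-splines solution of an Euler equation has squared error $O_p(1/(Th)+h^{4\nu})$ at every point. We show that this is false as printed, and give a short proof of a corrected version. Suppose the state is a stationary ergodic Markov chain with a bounded transition density, the discount factor is bounded, the unique solution has $2\nu$ continuous derivatives, and there are $o(\sqrt T)$ knots. Then the rate holds, up to the spline approximation error, at interior points if $\nu=1$ or the pricing operator has a $C^\nu$ kernel. Under natural boundary conditions it holds at all points. One weighted energy inequality replaces the theory of equivalent kernels.

*JEL classification:* C14, C26, G12

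*Keywords:* Euler equation; Penalized splines; Two-stage regression; Pointwise convergence

## 1. Introduction

In consumption-based asset pricing, the price–dividend ratio $f^o$ solves an Euler equation that involves an unknown transition law. Cui, Hong and Li (2020), henceforth CHL, estimate $f^o$ by a two-stage regression on B-splines of degree $p$, with $K$ knots and a difference penalty of order $\nu$. Their main result, Theorem 3.3, asserts that at every point $x$ of the support,

$$E_{\mathcal X}[\hat f_\lambda(x)-f^o(x)]^2=O_p\Big(\frac1{Th}+h^{4\nu}\Big). \tag{1}$$

Here $T$ is the sample size, $h$ is the bandwidth implied by the penalty, and $E_{\mathcal X}$ conditions on the observed states.

Pointwise results for penalized splines in ordinary regression usually rest on an equivalent kernel, derived from the roots of a difference equation or from a boundary value problem (Li and Ruppert, 2008; Wang et al., 2011; Xiao et al., 2012). CHL import this theory from Li and Ruppert (2008) and Xiao (2019). Huang and Su (2021) and Kalogridis and Van Aelst (2020) work with energy norms instead, and obtain integrated rates. Chen and Qi (2022) treat the related Bellman equation without a penalty. We know of no other proof of (1).

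The printed statement cannot be proved at full strength, because it is false. Theorem 3.2 below gives economies that satisfy all the hypotheses of CHL and violate (1), at an endpoint in one case and on a set of positive measure in another.

We therefore prove a corrected statement, Theorem 3.1. It adds ergodicity, a bounded transition density, a bounded discount factor and $K^2=o(T)$, and it retains the spline approximation error. It gives the term $h^{4\nu}$ at interior points if $\nu=1$ or the operator kernel is smooth, and at all points under natural boundary conditions.

The proof has three ingredients. An exponentially weighted energy inequality localizes the ordinary spline smoother. The pricing operator then changes the smoother's Green function only by a bounded function. Finally, the two stages form one system that is linear in sample averages, so second moments control the sampling error. We use no equivalent kernel, no empirical process bound and no lemma of CHL.

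The individual devices are classical. The weights are those of Combes and Thomas (1973), and exponential localization for splines appears in Douglas et al. (1975) and Nychka (1995). Kalogridis and Van Aelst (2020) compare difference and derivative penalties as we do. The joint system is the saddle-point form used in temporal difference learning (Liu et al., 2015).

Section 2 sets up the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Methodology

### 2.1. Model setup

Let $X_t$ be a stationary Markov chain on $[0,1]$ with density $\pi$ and transition density $\pi(z'|z)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\|\cdot\|_1$ for the norm of $L^1(\pi)$. Given a known discount function $m$, put $y_{t+1}=m(X_{t+1})$ and

$$(Au)(z)=E[y_{t+1}u(X_{t+1})\mid X_t=z]=\langle k(z,\cdot),u\rangle,\qquad k(z,z')=\frac{m(z')\pi(z'|z)}{\pi(z')}.$$

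With $B=I-A$, the Euler equation is $Bf^o=A1$. Equivalently,

$$y_{t+1}=\psi f^o+\varepsilon_{t+1},\qquad E(\varepsilon_{t+1}|X_t)=0,\qquad\text{where }\ \psi u=u(X_t)-y_{t+1}u(X_{t+1}).$$

We observe $X_1,\dots,X_{T+1}$. The symbol $E_T$ denotes the average over $t=1,\dots,T$, and functions inside it are evaluated at $X_t$.

### 2.2. The penalized two-stage B-splines estimator

Fix $p\ge0$ and $\nu\ge1$. Let $\phi_1,\dots,\phi_q$, $q=K+p$, be the B-splines of degree $p$ on the knots $j/K$, continued beyond $[0,1]$ as in Eilers and Marx (1996). Let $\mathcal S$ be their span on $[0,1]$, and identify $u=\sum_j u_j\phi_j$ with its coefficients. Define

$$(\partial u)_j=K(u_j-u_{j-1}),\qquad J(u,v)=\frac1K\sum_{j=\nu+1}^q(\partial^\nu u)_j(\partial^\nu v)_j .$$

For a penalty parameter $\lambda^*\ge0$, the bandwidth is $h=(\lambda^*K/T)^{1/(2\nu)}/K$. Let $\hat\Pi$ denote least squares regression on $\phi_1(X_t),\dots,\phi_q(X_t)$. Up to scaling and an additive constant, the criterion that $\hat f_\lambda\in\mathcal S$ minimizes is

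$$E_T[\hat\Pi(y-\psi u)]^2+h^{2\nu}J(u,u).$$

With $\hat a=\hat\Pi(y-\psi\hat f_\lambda)\in\mathcal S$, the first-order conditions are

$$E_T[b(\hat a+\psi\hat f_\lambda)]=E_T[by],\qquad E_T[\hat a\,\psi v]=h^{2\nu}J(\hat f_\lambda,v)\qquad(b,v\in\mathcal S). \tag{2}$$

The estimator is a function of the observed states. Hence the left side of (1) is the squared error itself, and we bound that quantity. For the same reason, the errors cannot be treated as centered given the whole sample, as they are in CHL's proof.

## 3. Large sample properties

### 3.1. The corrected rate

**Assumption 3.1.** The chain is ergodic, $\pi$ is bounded away from $0$ and $\infty$, and $\pi(z'|z)$ and $m$ are bounded.

The conditions other than the bounds on $\pi$ replace CHL's mixing and moment conditions on the errors. They make $k$ bounded, so $A$ is compact.

**Assumption 3.2.** $B$ is injective on $L^2(\pi)$, and $f^o\in C^{2\nu}[0,1]$.

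These are CHL's identification and smoothness conditions, with the last derivative taken to be continuous.

**Assumption 3.3.** $K\to\infty$, $K^2=o(T)$ and $h\to0$.

CHL ask only that $K=o(T)$. On the other hand, we do not need their rank condition (their Assumption 3.6). In our notation it says that, for some $c>0$ and with probability tending to one,

$$\inf_{u\in\mathcal S,\,\|u\|=1}\ \sup_{b\in\mathcal S,\,\|b\|=1}E_T[b\,\psi u]\ge c. \tag{3}$$

Put $r=\min(p+1,2\nu)$ and $\tau=\max(h,1/K)$. We say that $f^o$ satisfies the *natural boundary conditions* if its derivatives of orders $\nu,\dots,2\nu-1$ vanish at $0$ and $1$.

**Theorem 3.1 (Consistency).** *Suppose Assumptions 3.1–3.3 hold. Then $f^o$ is the unique solution of the Euler equation, and $\hat f_\lambda$ is well defined with probability tending to one. Fix $x\in[0,1]$.*

*(i) We have $[\hat f_\lambda(x)-f^o(x)]^2=O_p\big(1/(T\tau)+h^{2\nu}+K^{-2r}\big)$.*

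*(ii) Suppose in addition that either*

- *(a) $f^o$ satisfies the natural boundary conditions; or*
- *(b) $0<x<1$, and $\nu=1$ or $k\in C^\nu([0,1]^2)$.*

*Then*

$$[\hat f_\lambda(x)-f^o(x)]^2=O_p\Big(\frac1{T\tau}+h^{4\nu}+K^{-2r}\Big).$$

Since $\tau\ge h$ and $1/(Th)+h^{4\nu}\ge T^{-4\nu/(4\nu+1)}$, part (ii) gives exactly (1) once $K^r\ge T^{2\nu/(4\nu+1)}$. This is compatible with $K^2=o(T)$ for every $p$. When $p+1\ge2\nu$, it follows from CHL's own condition $T=o(K^{2r+1})$. The choice $h\asymp T^{-1/(4\nu+1)}$ then yields the optimal rate $T^{-4\nu/(4\nu+1)}$. The unpenalized case $h=0$ is included.

### 3.2. Discussion on the printed statement

The hypotheses of CHL are:

- a compact $A$ and a unique nonzero solution, with $2\nu$ derivatives;
- a stationary state whose density is continuous and bounded away from $0$ and $\infty$;
- $\alpha$-mixing errors, with a summability condition and $4+\delta$ moments;
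- condition (3), $K\to\infty$, $K=o(T)$, $T=o(K^{2r+1})$, $h\to0$ and $Th\to\infty$.

**Theorem 3.2 (Counterexamples).** *Let $\pi\equiv1$, $\pi(z'|z)=1+\alpha(2z-1)(2z'-1)$, $m(z)=(1+z)/4$, $\nu=1$ and $h=T^{-1/5}$, so that (1) asserts the rate $T^{-4/5}$. The hypotheses of CHL hold in each of the following cases.*

*(i) If $\alpha=1/2$, $p=1$ and $K=\lceil T^{1/3}\rceil$, then $[\hat f_\lambda(0)-f^o(0)]^2\ge cT^{-2/5}$ with probability tending to one.*

*(ii) If $\alpha=1/2$, $p=0$ and $K=\lceil T^{3/8}\rceil$, then (1) fails on a set of positive measure.*

*(iii) If $\alpha=0$, $p=0$ and $K=\lceil T^{4/5}\rceil$, then $\int_0^1(\hat f_\lambda-f^o)^2\ge cT^{-2/5}$ with probability bounded away from zero.*

Part (i) is the boundary effect known from ordinary regression (Rice and Rosenblatt, 1983; Xiao et al., 2012). Part (ii) shows that the term $K^{-2r}$ cannot be dropped. Part (iii) is a many-instrument bias (Bekker, 1994). It shows that $K=o(T)$ is too weak, at least for the integrated error.

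## 4. Conclusion

The rate (1) is false in its printed generality. It holds under Assumptions 3.1–3.3, condition (a) or (b), and $K^r\ge T^{2\nu/(4\nu+1)}$. We have not shown that the boundedness conditions, or the smoothness of $k$ when $\nu\ge2$, are necessary. Nor do we claim that $K^2=o(T)$ is the exact threshold. Remark A.1 gives a bound for larger $K$.

## Appendix A. Proofs of theorems

Throughout, $K$ is large and $h\le1$. The positive constants $c,C$ do not depend on $T$, $K$ or $h$. They depend on $x$ only in case (b). Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $\mathcal S$. On $\mathcal S$ define

$$\mathcal E_0(u,v)=\langle u,v\rangle+h^{2\nu}J(u,v),\qquad \mathcal E(u,v)=\langle\Pi Bu,Bv\rangle+h^{2\nu}J(u,v).$$

Their Green functions $g_0,g\in\mathcal S$ at $x$ are given by

$$\mathcal E_0(g_0,v)=\mathcal E(g,v)=v(x)\qquad(v\in\mathcal S).$$

Put $g_1=g-g_0$. Lemmas B.1 and B.2 bound these functions. The spline approximant $Qw$ is defined in (S2) of Appendix B.

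### A.1. Proof of Theorem 3.1

Uniqueness of $f^o$ follows from the injectivity of $B$.

**Step 1: one linear system.** On $\mathcal S^2$ with the product inner product, define a symmetric operator $L_T$ and a vector $\rho_T$ by

$$\langle L_T(a,u),(b,v)\rangle=E_T[ab+b\,\psi u+a\,\psi v]-h^{2\nu}J(u,v),\qquad\langle\rho_T,(b,v)\rangle=E_T[by].$$

Then (2) reads $L_T\hat\theta=\rho_T$, where $\hat\theta=(\hat a,\hat f_\lambda)$. Let $L=EL_T$. If $L(a,u)=(\xi_1,\xi_2)$, then

$$a=\xi_1-\Pi Bu,\qquad \mathcal E(u,u)=\langle\xi_1,Bu\rangle-\langle\xi_2,u\rangle.$$

Since $\mathcal E(u,u)\ge c\|u\|^2$ by Lemma B.2, we get $\|L^{-1}\|\le C$. The population solution $\theta^*=(a^*,f^*)=L^{-1}E\rho_T$ satisfies

$$a^*=\Pi B(f^o-f^*),\qquad \mathcal E(f^*,v)=\langle\Pi Bf^o,Bv\rangle\quad(v\in\mathcal S).$$

**Step 2: bias at any point.** Let $s=Qf^o$. Taking $v=g$ gives

$$f^*(x)-s(x)=\langle\Pi B(f^o-s),Bg\rangle-h^{2\nu}J(s,g). \tag{A.1}$$

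The first term is $O(K^{-r})$, because $\|f^o-s\|_\infty\le CK^{-r}$, $\Pi B$ is bounded on $L^\infty$, and $\|Bg\|_1\le C$. For the second term, $\partial^\nu s$ is bounded, so Lemmas B.1 and B.2 give

$$h^{2\nu}|J(s,g)|\le Ch^{2\nu}\tau^{-\nu}+Ch^\nu\mathcal E(g_1,g_1)^{1/2}\le Ch^\nu .$$

Thus $\|f^*-f^o\|_\infty\le C(h^\nu+K^{-r})$. In particular, $f^*$ and $a^*$ are uniformly bounded.

**Step 3: bias under (a) or (b).** We show that $h^{2\nu}|J(s,g)|\le C(h^{2\nu}+K^{-r})$.

For a fixed $w\in C^{2\nu}$, summation by parts gives $J(Qw,v)=K^{-1}\sum_jd_jv_j$, where

$$d_j=K^\nu\sum_{l=0}^\nu(-1)^l\binom\nu l(\partial^\nu Qw)_{j+l}$$

and terms with $j+l\notin[\nu+1,q]$ are omitted. For $\nu<j\le q-\nu$ we have $d_j=\pm(\partial^{2\nu}Qw)_{j+\nu}=O(1)$.

The other $2\nu$ values of $d_j$ are $O(K^\nu)$. They are $O(1)$ if $w$ satisfies the natural boundary conditions, since then $w^{(\nu)}=O(K^{-\nu})$ within distance $C/K$ of the endpoints. Therefore

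$$|J(Qw,v)|\le\begin{cases}C\|v\|_1&\text{under the natural boundary conditions,}\\ C\|v\|_\infty&\text{if }\nu=1.\end{cases} \tag{A.2}$$

As $\|g\|_1\le C$, this settles case (a).

In case (b), choose $\chi\in C_c^\infty(0,1)$ equal to one near $x$. By (A.2), $J(Q(\chi f^o),g)=O(1)$. It remains to treat $s_2=Q((1-\chi)f^o)$. The sequence $\partial^\nu s_2$ is bounded and vanishes for $|j/K-x|\le\delta$, for some fixed $\delta>0$. By (B.1),

$$|J(s_2,g_0)|\le Ce^{-\sigma_0\delta/\tau}\tau^{-\nu-1/2}\le C.$$

If $\nu=1$, then $|J(s_2,g_1)|\le C\|g_1\|_\infty\le C$ by (A.2). If $k\in C^\nu$, then Lemma B.2 gives

$$h^{2\nu}|J(s_2,g_1)|\le Ch^\nu(h^\nu+K^{-\nu}+K^{-p-1})\le C(h^{2\nu}+K^{-r}).$$

**Step 4: sampling error.** Put $Z=L_T-L$ and $\xi=\rho_T-L_T\theta^*$. Both have mean zero, and $L_T(\hat\theta-\theta^*)=\xi$.

For $\eta=(b,v)$ write $[\eta]_t=|b(X_t)|+|v(X_t)|+|v(X_{t+1})|$. For nonrandom $\theta$ and $\eta$, the quantities $\langle Z\theta,\eta\rangle$ and $\langle\xi,\eta\rangle$ are centered sample averages. Before centering, their summands are bounded by $C[\theta]_t[\eta]_t$ and, by Step 2, $C[\eta]_t$.

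By (S1), $\|u\|_\infty^2\le CK\|u\|^2$ on $\mathcal S$. Hence an orthonormal basis $\{\eta_i\}$ of $\mathcal S^2$ satisfies $\sum_i[\eta_i]_t^2\le CK$. Lemma B.3 now gives

$$E\langle\xi,\eta\rangle^2\le\frac CT\|\eta\|^2,\qquad E\|Z\theta\|^2\le\frac{CK}T\|\theta\|^2 .$$

Summing over the basis yields $E\|\xi\|^2\le CK/T$ and $E\|Z\|^2\le CK^2/T\to0$. So $\|L_T^{-1}\|\le C$ with probability tending to one. On that event $\hat\theta$ is unique, and $\|\hat\theta-\theta^*\|=O_p(\sqrt{K/T})$.

Finally, let $\gamma=(\Pi Bg,-g)$. Then $\langle L\gamma,(b,v)\rangle=\mathcal E(g,v)=v(x)$ and $\|\gamma\|\le C\tau^{-1/2}$. Consequently,

$$\hat f_\lambda(x)-f^*(x)=\langle\gamma,\xi\rangle-\langle Z\gamma,\hat\theta-\theta^*\rangle=O_p\Big(\frac{1+K/\sqrt T}{\sqrt{T\tau}}\Big). \tag{A.3}$$

Together with Steps 2 and 3, this proves both parts. □

**Remark A.1.** If (3) is assumed, $K^2=o(T)$ can be relaxed to $K\log K=O(T)$, provided $1/(T\tau)$ is multiplied by $1+K^2/T$. In view of (A.3), only the bound on $L_T^{-1}$ needs a new argument.

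The number $N$ of states in a knot interval satisfies $Ee^N\le(1+C/K)^{T+1}$. So all these counts are at most $CT/K$ with probability tending to one, and then $E_Tu^2+E_T(\psi u)^2\le C\|u\|^2$ on $\mathcal S$. Thus the blocks $G_T$ and $B_T$ of $L_T$, which represent $E_T[ab]$ and $E_T[b\,\psi u]$, are bounded. Condition (3) bounds $B_T^{-1}$ and, by Cauchy–Schwarz, $G_T^{-1}$. Hence $B_T'G_T^{-1}B_T\ge cI$, and eliminating $a$ as in Step 1 gives $\|L_T^{-1}\|\le C$.

### A.2. Proof of Theorem 3.2

Since $\|A\|\le1/2$, the solution is unique. The range of $A$ consists of affine functions, so $f^o=A(1+f^o)$ is affine, and it is positive. When $\alpha=1/2$ it is not constant, because $A1$ is not.

The errors are bounded, and they are geometrically mixing because $\pi(z'|z)\ge1/2$. The growth conditions are immediate. In (i) and (ii), condition (3) follows from Lemma B.2 and $\|Z\|=o_p(1)$. We check it for (iii) below.

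*(i)* Take $x=0$. Here $s=f^o$ and $J(u,v)=\int u'v'$. If $\beta\ne0$ is the slope of $f^o$, then (A.1) gives

$$f^*(0)-f^o(0)=h^2\beta\,[g(0)-g(1)].$$

Let $v(z)=(1-z/h')_+$ with $h'=\lceil Kh\rceil/K$. Then

$$1=\mathcal E(g,v)^2\le\mathcal E(g,g)\,\mathcal E(v,v)\le Ch\,g(0).$$

Also $|g(1)|\le C\sqrt{K/h}\,e^{-\sigma_0/h}+\|g_1\|_\infty\le C$ by (B.1). So the bias is at least $ch$ in absolute value, while (A.3) is $o_p(h)$.

*(ii)* If (1) held for almost every $x$, then $K|\hat f_\lambda(x)-f^o(x)|=o_p(1)$ for those $x$. Dominated convergence would give

$$E\int_0^1\min(1,K|\hat f_\lambda-f^o|)\to0.$$

This is impossible. A step function differs from $f^o$ by at least $|\beta|/(4K)$ on half of every knot interval.

*(iii)* The states are now i.i.d., $f^o$ is constant, and $1-y=\frac58(1-\varepsilon)$. Let $N_j$ count the states $X_1,\dots,X_T$ in the $j$th knot interval $I_j$. Chernoff's bound gives $\max_j|N_jK/T-1|=o_p(1)$. Since $|y|\le1/2$, we get $E_T[u\,\psi u]\ge(\frac12-o_p(1))\|u\|^2$ uniformly on $\mathcal S$, which implies (3).

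Put $e=\hat f_\lambda-f^o$, so that $\hat a=\hat\Pi(\varepsilon-\psi e)$. Taking $v=1$ in (2) gives $E_T[\hat a(1-\varepsilon)]=0$, that is,

$$E_T\varepsilon-E_T(\hat\Pi\varepsilon)^2=E_T[\psi e\cdot\hat\Pi(1-\varepsilon)].$$

The operator $\hat\Pi$ averages within knot intervals. So the right side is at most $C\int|e|$ in absolute value, with probability tending to one. On the left, $E_T\varepsilon=O_p(T^{-1/2})$ and

$$E_T(\hat\Pi\varepsilon)^2=\frac1T\sum_j\frac{U_j^2}{N_j},\qquad U_j=\sum_t1\{X_t\in I_j\}\,\varepsilon_{t+1}.$$

Each $U_j$ is a martingale sum, so $E\sum_jU_j^2=T\,E\varepsilon^2$. Burkholder's inequality gives $EU_j^4\le CEN_j^2\le C(T/K)^2$, and hence $E(\sum_jU_j^2)^2\le CT^2$. By the Paley–Zygmund inequality, $\sum_jU_j^2\ge cT$ with probability bounded away from zero. Therefore $\int|e|\ge cK/T\ge cT^{-1/5}$ with probability bounded away from zero. □

## Appendix B. Lemmas with proofs

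For a finite sequence $d$, put $|d|_K^2=K^{-1}\sum_jd_j^2$. We use two textbook facts on uniform B-splines (de Boor, 1978) and the Sobolev interpolation inequality (Adams and Fournier, 2003).

**(S1)** The $\phi_j$ are nonnegative, sum to one, and are supported in $[(j-p-1)/K,\,j/K]$. The $L^1$, $L^2$ and $L^\infty$ norms of a spline $u$ are equivalent, uniformly in $K$, to $K^{-1}\sum_j|u_j|$, $|u|_K$ and $\max_j|u_j|$. For $p\ge1$, $u'$ is the spline of degree $p-1$ with coefficients $\partial u$.

**(S2)** There are constants $\alpha_0,\dots,\alpha_p$ such that the spline with coefficients $(Qw)_j=\sum_i\alpha_iw((j-i)/K)$ reproduces polynomials of degree at most $p$. Extend $w\in C^l[0,1]$ to the line with comparable norm. Taylor's theorem then gives, for $i\le l$,

$$\|w-Qw\|_\infty\le C\|w\|_{C^l}K^{-\min(l,p+1)},\qquad|(\partial^iQw)_j|\le C\sup_{|z-j/K|\le C/K}|w^{(i)}(z)|.$$

**(S3)** On an interval with length in $[1/2,2]$, for $0<\tau\le1$ and $0\le l\le\nu$,

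$$\tau^l\|w^{(l)}\|_{L^2}+\tau^{1/2}\|w\|_\infty\le C\big(\|w\|_{L^2}+\tau^\nu\|w^{(\nu)}\|_{L^2}\big).$$

The first lemma is the core of the argument. Let $H_hw\in\mathcal S$ be the minimizer of $\|w-v\|^2+h^{2\nu}J(v,v)$ over $v\in\mathcal S$. Thus $\mathcal E_0(H_hw,v)=\langle w,v\rangle$ and $H_0=\Pi$.

**Lemma B.1.** *Suppose $\pi$ is bounded away from $0$ and $\infty$. There is $\sigma_0>0$ such that, with $\omega_j=e^{\sigma_0|j/K-x|/\tau}$ and coordinatewise products,*

$$|\omega g_0|_K+\tau^\nu|\omega\,\partial^\nu g_0|_K\le C\tau^{-1/2}. \tag{B.1}$$

*Consequently $\|g_0\|\le C\tau^{-1/2}$, $\|g_0\|_1\le C$, $K^{-1}\sum_j|(\partial^\nu g_0)_j|\le C\tau^{-\nu}$, and $\|H_hw\|_\infty\le C\|w\|_\infty$.*

**Proof of Lemma B.1.** Let $\|u\|_*^2=|u|_K^2+\tau^{2\nu}|\partial^\nu u|_K^2$. This is equivalent to $\mathcal E_0(u,u)$, by (S1) and $|\partial^\nu u|_K\le(2K)^\nu|u|_K$. Apply (S3) to the spline of degree $\nu$, on $q-\nu$ knot intervals, that has the same coefficients as $u$. By (S1),

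$$\tau^l|\partial^lu|_K+\tau^{1/2}\max_j|u_j|\le C\|u\|_*\qquad(0\le l\le\nu). \tag{B.2}$$

For $|\sigma|\le1$, let $W$ multiply the $j$th coordinate by $w_j=e^{\sigma(j/K-x)/\tau}$. With $S$ the backward shift,

$$W^{-1}\partial W=\partial+\kappa S,\qquad\kappa=K(1-e^{-\sigma/(K\tau)}),\qquad|\kappa|\le2|\sigma|/\tau,$$

where we used $K\tau\ge1$. Expanding $(\partial+\kappa S)^\nu$ and using (B.2), for $\sigma$ and for $-\sigma$, gives

$$\tau^\nu\,|W^{\mp1}\partial^\nu W^{\pm1}u-\partial^\nu u|_K\le C|\sigma|\,\|u\|_* . \tag{B.3}$$

The weights cancel in the product

$$J(Wu,W^{-1}u)=K^{-1}\sum_j(W^{-1}\partial^\nu Wu)_j\,(W\partial^\nu W^{-1}u)_j.$$

So $h^{2\nu}|J(Wu,W^{-1}u)-J(u,u)|\le C|\sigma|\,\|u\|_*^2$. Likewise,

$$\big|\langle Wu,W^{-1}u\rangle-\|u\|^2\big|\le\sum_{|i-j|\le p}\langle\phi_i,\phi_j\rangle\,|w_i/w_j-1|\,|u_iu_j|\le C|\sigma|\,|u|_K^2 .$$

Hence $\mathcal E_0(W^{-1}u,Wu)\ge c\|u\|_*^2$ for $\sigma=\pm\sigma_0$, if $\sigma_0$ is a small constant.

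Take $u=Wg_0$. Since $w_j\le C$ whenever $\phi_j(x)\ne0$, (B.2) gives

$$c\|u\|_*^2\le\mathcal E_0(g_0,Wu)=(Wu)(x)\le C\tau^{-1/2}\|u\|_* .$$

Thus $\|u\|_*\le C\tau^{-1/2}$. By (B.3), the same bound holds for $\tau^\nu|W\partial^\nu g_0|_K=\tau^\nu|W\partial^\nu W^{-1}u|_K$. Adding the bounds for the two signs of $\sigma$ proves (B.1).

The consequences follow from Cauchy–Schwarz, $|\omega^{-1}|_K\le C\tau^{1/2}$, and $(H_hw)(x)=\langle w,g_0\rangle$. □

The second lemma accounts for the pricing operator. Its first claim is the usual stability of projection methods (Kress, 1989).

**Lemma B.2.** *Under Assumptions 3.1 and 3.2, $\|\Pi Bu\|\ge c\|u\|$ for $u\in\mathcal S$, and*

$$\mathcal E(g_1,g_1)+\|g_1\|_\infty+\|g\|_1+\tau^{1/2}\|g\|\le C.$$

*If $k\in C^\nu$, then also $h^\nu J(g_1,g_1)^{1/2}\le C(h^\nu+K^{-\nu}+K^{-p-1})$.*

**Proof of Lemma B.2.** As $A$ is compact, $B$ has a bounded inverse. As $\Pi\to I$ strongly, $\|(I-\Pi)A\|\to0$. The identity $\Pi Bu=Bu+(I-\Pi)Au$ on $\mathcal S$ gives the first claim.

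Next, on $\mathcal S$,

$$\mathcal E(u,v)=\mathcal E_0(u,v)-\langle Ru,v\rangle,\qquad Ru=Au+A^*(u-\Pi Au).$$

Since $k$ is bounded, $\|Ru\|_\infty\le C\|u\|_1$. The definitions of $g$ and $g_0$ give $\mathcal E(g_1,v)=\langle Rg_0,v\rangle$. With $v=g_1$,

$$c\|g_1\|^2\le\mathcal E(g_1,g_1)\le C\|g_1\|.$$

This bounds $\|g_1\|$ and $\mathcal E(g_1,g_1)$. Lemma B.1 then bounds $\|g\|_1$ and $\tau^{1/2}\|g\|$. Moreover $\mathcal E_0(g_1,v)=\langle Rg,v\rangle$, so $g_1=H_hRg$ and $\|g_1\|_\infty\le C$.

If $k\in C^\nu$, differentiation under the integral gives $\|Rg\|_{C^\nu}\le C$. Comparing the minimizer $g_1$ with $QRg$ and using (S2) yields

$$h^{2\nu}J(g_1,g_1)\le C\big(K^{-2\min(\nu,p+1)}+h^{2\nu}\big).\qquad\square$$

The last lemma uses the martingale decomposition of Gordin and Lifšic (1978).

**Lemma B.3.** *Under Assumption 3.1, every square-integrable $\zeta=\zeta(X_t,X_{t+1})$ satisfies $\operatorname{Var}(E_T\zeta)\le CE\zeta^2/T$.*

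**Proof of Lemma B.3.** The transition operator $P$ is compact on $L^2(\pi)$, and by ergodicity it fixes only constants. So $I-P$ has a bounded inverse on functions with mean zero. Solve $v-Pv=E(\zeta|X_t=\cdot)-E\zeta$, with $\|v\|^2\le CE\zeta^2$. Then

$$\zeta-E\zeta=\big[\zeta-E(\zeta|X_t)+v(X_{t+1})-Pv(X_t)\big]+v(X_t)-v(X_{t+1}).$$

The bracket is a martingale difference with variance at most $CE\zeta^2$, and the remaining terms telescope. □

## References

Adams, R.A., Fournier, J.J.F., 2003. Sobolev Spaces, second ed. Academic Press.

Bekker, P.A., 1994. Alternative approximations to the distributions of instrumental variable estimators. Econometrica 62, 657–681.

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Combes, J.M., Thomas, L., 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34, 251–270.

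Cui, L., Hong, Y., Li, Y., 2020. Solving Euler equations via two-stage nonparametric penalized splines. J. Econometrics, doi:10.1016/j.jeconom.2020.04.042.

de Boor, C., 1978. A Practical Guide to Splines. Springer.

Douglas, J., Dupont, T., Wahlbin, L., 1975. Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. Math. Comp. 29, 475–483.

Eilers, P.H.C., Marx, B.D., 1996. Flexible smoothing with B-splines and penalties. Statist. Sci. 11, 89–102.

Gordin, M.I., Lifšic, B.A., 1978. The central limit theorem for stationary Markov processes. Soviet Math. Dokl. 19, 392–394.

Huang, J.Z., Su, Y., 2021. Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Kalogridis, I., Van Aelst, S., 2020. Robust penalized spline estimation with difference penalties. arXiv:2012.13295.

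Kress, R., 1989. Linear Integral Equations. Springer.

Li, Y., Ruppert, D., 2008. On the asymptotics of penalized splines. Biometrika 95, 415–436.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., Petrik, M., 2015. Finite-sample analysis of proximal gradient TD algorithms. In: Proc. Uncertainty in Artificial Intelligence.

Nychka, D., 1995. Splines as local smoothers. Ann. Statist. 23, 1175–1197.

Rice, J., Rosenblatt, M., 1983. Smoothing splines: regression, derivatives and deconvolution. Ann. Statist. 11, 141–156.

Wang, X., Shen, J., Ruppert, D., 2011. On the asymptotics of penalized spline smoothing. Electron. J. Stat. 5, 1–17.

Xiao, L., 2019. Asymptotic theory of penalized splines. Electron. J. Stat. 13, 747–794.

Xiao, L., Li, Y., Apanasovich, T.V., Ruppert, D., 2012. Local asymptotics of P-splines. arXiv:1201.0708.
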